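# Maximum likelihood for multi-regime threshold Ornstein–Uhlenbeck processes: a necessary and sufficient sampling condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a multi-regime threshold Ornstein–Uhlenbeck process observed at $n$ times with mesh $h=h_n$. Han and Zhang obtained asymptotic normality of drift estimators when $h\to0$, $nh\to\infty$ and $nh^2\log\log(1/h)\to0$. We allow an arbitrary mesh and an unknown volatility in each regime. The exact maximum likelihood estimator of the drift and volatility parameters is shown to be consistent and efficient whenever $nh\to\infty$ and $ne^{-2\lambda h}\to\infty$, where $\lambda$ is the spectral gap. If either condition fails, the drift cannot be estimated consistently. We find the normal limit laws for vanishing, fixed and diverging mesh. For a non-vanishing mesh, a common volatility and a drift that jumps at each threshold, the results extend to unknown thresholds.

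## 1 Introduction

Let $W$ be a standard Brownian motion on a filtered probability space. Thresholds $-\infty=\theta_0<\theta_1<\dots<\theta_m=\infty$ divide the line into regimes $I_j=[\theta_{j-1},\theta_j)$. The threshold Ornstein–Uhlenbeck (OU) process solves

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\quad X_0=x_0,\qquad b(x)=\beta_j-\alpha_jx,\quad \sigma(x)=\sigma_j\quad(x\in I_j),\tag{1.1}$$

where $\alpha_1,\alpha_m>0$ and all $\sigma_j>0$. There is a unique strong solution (Le Gall, 1984). Write $a_j=(\alpha_j,\beta_j)$ and $\xi=(a,\sigma)\in\mathbb R^{3m}$. We observe $X$ at $t_k=kh$, $0\le k\le n$. Our aim is to determine the sequences $h=h_n$ for which $\xi$ can be estimated, and to estimate it efficiently for all of them. The thresholds are known except in Section 6.

For a common volatility, Han and Zhang (2024, Theorem 4) give a central limit theorem for the least squares estimator of $a$ under

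$$h\to0,\qquad nh\to\infty,\qquad nh^2\log\log(1/h)\to0.\tag{1.2}$$

Mazzonetto and Pigato (2024) treat the stationary process with regime-dependent volatility, with $nh^2\to0$ as the last condition. Mazzonetto and Nieto (2025) extend this to threshold CKLS processes. For fixed $h$, Hu and Xi (2022) construct moment estimators when there are two regimes and the threshold and volatility are known. Yu et al. (2020) study an approximate likelihood numerically. Kutoyants (2012) and Su and Chan (2015) estimate thresholds from continuous records. For oscillating Brownian motion, Lejay and Pigato (2018) estimate the volatilities, and Brutsche et al. (2026) analyze the maximum likelihood estimator (MLE) through the explicit transition density.

For smooth coefficients, likelihood theory at fixed mesh goes back to Dacunha-Castelle and Florens-Zmirou (1986). Gobet (2002) proves local asymptotic normality (LAN) as $h\to0$, and Nguyen (2026) proves efficiency of the exact MLE for polynomially decreasing $h$. These results do not cover the discontinuous coefficients in (1.1).

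We use the exact MLE and replace (1.2) by

$$nh\to\infty,\qquad ne^{-2\lambda h}\to\infty,\tag{1.3}$$

where $\lambda$ is the spectral gap of the true process. We also prove that (1.3) is necessary for any method. The efficient rates are as follows.

| Mesh | Drift | Volatilities |
|---|---|---|
| $h\to0$ | $\sqrt{nh}$ | $\sqrt n$ |
| $h\to h_*\in(0,\infty)$ | $\sqrt n$ | $\sqrt n$ |
| $h\to\infty$ | $\sqrt n\,he^{-\lambda h}$ | $\sqrt n\,he^{-\lambda h}$ |

The main step is to bound the parameter derivatives of the square root of the transition density at all time scales. We combine the exponential weights of Combes and Thomas (1973) with an inequality of Glaeser (1963), which avoids lower bounds on the density. The statistical argument adapts Wald's consistency proof and Le Cam's square-root expansion (see van der Vaart, 1998). Identification through reversibility is due to Hansen and Scheinkman (1995). The use of the invariant law together with one eigenpair appears in Hansen et al. (1998) and Gobet et al. (2004).

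Section 2 collects the tools. Sections 3 and 4 treat bounded and diverging mesh, and Section 5 shows that (1.3) is necessary and sufficient. Section 6 deals with unknown thresholds. Section 7 discusses the scope of the results.

## 2 Preliminaries

The true value $\xi^0$ is interior to a compact convex set $\mathcal K$ of admissible parameters. With $p_t^\xi$ the transition density, the MLE $\hat\xi_n$ is any measurable maximizer over $\mathcal K$ of

$$\ell_n(\xi)=\sum_{k=0}^{n-1}\log p_h^\xi(X_{t_k},X_{t_{k+1}}).$$

We write $\Rightarrow$ for convergence in law and $\varphi_s$ for the $\mathcal N(0,s^2)$ density. Quantities in limit laws are evaluated at $\xi^0$. Positive constants $C,\kappa$ may change from line to line and are uniform on compact parameter sets.

We use Glaeser's inequality in the following form. If $F\ge0$ and $F'$ is $A$-Lipschitz on $[-r,r]$, with $r\le1$ and $F(0)\le A$, then

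$$F'(0)^2\le4r^{-2}AF(0).\tag{2.1}$$

Indeed, $0\le F(0)+tF'(0)+At^2/2$, and one takes $t=\pm r\sqrt{F(0)/A}$.

Put $w=2/\sigma^2$, $c=b/\sigma^2$ and $U(x)=\int_0^xc$. Then $U(x)\le C-\kappa x^2$. The next proposition is classical (Itô and McKean, 1965, Section 4.11; Fukushima et al., 2011).

**Proposition 1.** *The process is reversible with respect to the density $\nu=we^{2U}/\int we^{2U}$. Its Dirichlet form on $L^2(we^{2U}dx)$ is the closure of $\int f'g'e^{2U}dx$ on $C_c^\infty$. Moreover,*

$$p_t(x,y)=e^{U(y)-U(x)}w(y)\,q_t(x,y),\tag{2.2}$$

*where $q_t(x,y)$ is positive, symmetric and continuous in $(t,x,y)$ for $t>0$.*

The substitution $u=e^Uf$ leads to the bilinear forms

$$\mathfrak a_\zeta(u,v)=\int\big[(u'-cu)(v'-cv)+\zeta wuv\big]dx=\int u'v'\,dx+\int uv\,d\mathfrak m,$$

$$\mathfrak m=(c^2+c'+\zeta w)\,dx+\sum_{l=1}^{m-1}[c]_l\,\delta_{\theta_l}.$$

Here $c'$ is the piecewise derivative and $[c]_l$ is the jump at $\theta_l$. On $\mathcal V=\{u\in H^1:xu\in L^2\}$ put

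$$\|u\|_\mu^2=\|u'\|_{L^2}^2+\|xu\|_{L^2}^2+\mu^2\|u\|_{L^2}^2 .$$

Then $\sup|u|^2\le\mu^{-1}\|u\|_\mu^2$. Since $c^2\ge\kappa x^2-C$, there is $\mu_0\ge1$ such that

$$\operatorname{Re}\big(e^{-\mathrm i\omega/2}\mathfrak a_\zeta(u,\bar u)\big)=\cos(\omega/2)\,\mathfrak a_{\mu^2}(u,\bar u)\ge\kappa\|u\|_\mu^2\tag{2.3}$$

for $\zeta=\mu^2e^{\mathrm i\omega}$ with $\mu\ge\mu_0$ and $|\omega|\le2\pi/3$.

Thus $\mathfrak a_0$ has domain $\mathcal V$, and $q_t$ is its heat kernel on $L^2(w\,dx)$. The embedding $\mathcal V\subset L^2$ is compact, so

$$q_t(x,y)=u_0(x)u_0(y)+\sum_{l\ge1}e^{-\lambda_lt}u_l(x)u_l(y),\qquad0<\lambda_1<\lambda_2<\cdots,\tag{2.4}$$

with orthonormal $u_l$ and $u_0\propto e^U$. The eigenvalues are simple, because the Wronskian of two eigenfunctions for one eigenvalue is constant and integrable. By the implicit function theorem, $\lambda_l$ and $u_l\in\mathcal V$ are smooth in $\xi$. We set $\lambda=\lambda_1(\xi^0)$.

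A change of time scale gives

$$p_t^{(\tau a,\sqrt\tau\sigma)}=p_{\tau t}^{(a,\sigma)},\qquad\tau>0.\tag{2.5}$$

It preserves $\nu$ and multiplies every $\lambda_l$ by $\tau$.

**Proposition 2.** *Let $t$ range over a bounded subset of $(0,\infty)$.*

1. *Let $\partial$ be a derivative in $\xi$ of order at most two, containing $i$ differentiations in $a$. Then $\partial q_t(x,y)$ is continuous in $(\xi,t,x,y)$, and*
$$|\partial q_t(x,y)|\le C\,t^{(i-1)/2}(1+|x|)^Ce^{-\kappa(x-y)^2/t}.$$
*For $q_t$ itself the polynomial factor can be omitted.*
2. *Fix $x$ in the interior of $I_j$. As $t\to0$, uniformly in $y$ and locally uniformly in $\xi$,*
$$w(x)q_t(x,y)=\varphi_{\sigma_j\sqrt t}(y-x)+O(\sqrt t),\qquad\partial_aq_t(x,y)=O(\sqrt t).$$
3. *We have $q_1(x,x)\le Ce^{-\kappa x^2}$.*

**Proof of Proposition 2.** (1) For $\zeta$ as in (2.3), the Lax–Milgram theorem gives a unique $G(\cdot,y)\in\mathcal V$ with $\mathfrak a_\zeta(G(\cdot,y),v)=v(y)$ for all $v\in\mathcal V$. This is the symmetric resolvent kernel.

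Let $\psi=\varepsilon\mu\min(|\cdot-y|,N)$ and $u=e^\psi G(\cdot,y)$. Testing with $v=e^\psi\bar u$ gives

$$\bar u(y)=\mathfrak a_\zeta(u,\bar u)+\int\big[\psi'(u'\bar u-u\bar u')-\psi'^2|u|^2\big]dx .$$

The integral has modulus at most $(\varepsilon+\varepsilon^2)\|u\|_\mu^2$. For small $\varepsilon$, (2.3) gives $\|u\|_\mu\le C\mu^{-1/2}$, and hence $\sup|u|\le C\mu^{-1}$. Letting $N\to\infty$,

$$|G(x,y)|\le C\mu^{-1}e^{-\kappa\mu|x-y|}.\tag{2.6}$$

The form is smooth in $\xi$ as an operator $\mathcal V\to\mathcal V^*$, and $x\mapsto\delta_x\in\mathcal V^*$ is continuous. So $G$ is smooth in $\xi$ with jointly continuous derivatives, and

$$\nabla_\xi G(x,y)=-\int G(x,r)G(r,y)\,\nabla_\xi\mathfrak m(dr).$$

The term $\zeta w$ does not depend on $a$, and the atoms of $\mathfrak m$ are linear in $a$. Therefore, for $\partial$ as in the statement and any $s\ge0$,

$$\int(1+|r|)^se^{-\kappa\mu|x-r|}\,|\partial\mathfrak m|(dr)\le C\mu^{1-i}(1+|x|)^{s+2}.$$

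Insert this and (2.6) into the formula for $\nabla_\xi G$, and then into its derivative. This yields

$$|\partial G(x,y)|\le C\mu^{-1-i}(1+|x|)^Ce^{-\kappa\mu|x-y|}.\tag{2.7}$$

By the spectral theorem,

$$q_t(x,y)=\frac1{2\pi\mathrm i}\int_\Gamma e^{\zeta t}G(x,y)\,d\zeta,\tag{2.8}$$

where $\Gamma$ is the boundary of $\{|\zeta|\ge R/t,\ |\arg\zeta|\le2\pi/3\}$ and $R\ge\max(1,\mu_0^2t)$. Put $z=|x-y|/\sqrt t$. A bound $\mu^{-1-i}e^{-\kappa\mu|x-y|}$ on the kernel contributes at most $Ct^{(i-1)/2}Re^{R-\kappa\sqrt Rz}$ to this integral. The choice $R=\max(1,\mu_0^2t,\kappa^2z^2/4)$ proves (1).

(2) Let $G^\circ(x,y)=e^{-\sqrt{\zeta w(x)}|x-y|}/(2\sqrt{\zeta w(x)})$. This is the Laplace transform of $\varphi_{\sigma_j\sqrt t}(y-x)/w(x)$. The resolvent identity reads

$$G(x,y)-G^\circ(x,y)=-\int G^\circ(x,r)G(r,y)\,\big(\mathfrak m(dr)-\zeta w(x)dr\big).$$

Near $x$, the measures $\mathfrak m-\zeta w(x)dr$ and $\partial_a\mathfrak m$ have densities bounded independently of $\zeta$. Their variations thus integrate $e^{-\kappa\mu|x-r|}$ to $O(\mu^{-1})$. Hence $G-G^\circ$ and $\partial_aG$ are $O(\mu^{-3})$, and (2.8) gives (2).

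(3) Let $V(x)=\sqrt{1+x^2}$ and $\alpha=\min(\alpha_1,\alpha_m)$. Start the process at $x$. Itô's formula gives $V(X_{1/2})\le e^{-\alpha/2}V(x)+C+N$, where $N$ is a stochastic integral with bounded integrand. Hence, for some $\delta_0>0$,

$$\mathbb P_x(|X_{1/2}-x|\le\delta_0|x|)\le Ce^{-\kappa x^2}.$$

Split $q_1(x,x)=\int q_{1/2}(x,y)^2w(y)dy$ at $|y-x|=\delta|x|$, with $\delta\le\delta_0$. By (1), the outer part is at most $Ce^{-\kappa\delta^2x^2}$. In the inner part, bound one factor by $C$ and use (2.2) for the other. This gives $Ce^{C\delta x^2-\kappa x^2}$. Take $\delta$ small. ∎

Let $\nu^0$ be the true invariant density and $\mathbb E_\nu$ the stationary expectation. Let $\mathbb E_k$ denote conditioning on the past at time $t_k$. Consider arrays $Y_k=y_n(X_{t_k},X_{t_{k+1}})$. We call such an array *uniformly integrable* if $\mathbb E_\nu[|Y_0|;|Y_0|>L_n]\to0$ whenever $L_n\to\infty$. In the rest of this section, sums run over $1\le k<n$.

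**Proposition 3.** *Suppose $nh\to\infty$. For every starting point $x_0$ the following hold.*

1. *$n^{-1}\sum|Y_k|=O_P(\mathbb E_\nu|Y_0|)$.*
2. *If $Y$ is uniformly integrable, then $n^{-1}\sum Y_k-\mathbb E_\nu Y_0$ and $n^{-1}\max_{1\le k<n}|Y_k|$ tend to zero in probability.*
3. *If $\mathbb E_kY_k=0$, $|Y|^2$ is uniformly integrable and $\mathbb E_\nu Y_0Y_0^\top\to\Sigma$, then $n^{-1/2}\sum Y_k\Rightarrow\mathcal N(0,\Sigma)$.*

**Proof of Proposition 3.** For (1) and (2) it suffices to work on $A=\{\sup_{t\le1}|X_t|\le R\}$ with $R$ fixed. Proposition 2 gives $p_t(x_0,y)\le C_Rt^{-1/2}\nu^0(y)$ for $t\le1$ and $|y|\le R$. Hence

$$\mathbb E\Big[1_A\sum_{0<t_k<1}|Y_k|\Big]\le2C_Rh^{-1}\mathbb E_\nu|Y_0|,$$

and $h^{-1}=o(n)$. Also, the law of $(X_{1+t})_{t\ge0}$ on $A$ is at most $C_R$ times the stationary law. Markov's inequality gives (1).

For (2), put $T=n\min(h,1)$. By (1) we may truncate $Y_k$ at $T^{1/4}$. Under the stationary law, $|\operatorname{Cov}(Y_0,Y_k)|\le e^{-\lambda(k-1)h}\operatorname{Var}Y_0$. So the truncated average has variance $O(T^{-1/2})$, and the preceding comparison transfers its convergence. For the maximum, apply (1) to $|Y_k|1\{|Y_k|>\varepsilon n\}$.

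For (3), part (2) gives $n^{-1}\sum\mathbb E_kY_kY_k^\top\to\Sigma$, and part (1) gives the conditional Lindeberg condition. These are the hypotheses of the martingale central limit theorem (Hall and Heyde, 1980, Section 3.2). ∎

The last proposition reduces the study of the MLE to properties of a single transition. Let $Z_k$ be either $(X_{t_{k+1}}-X_{t_k})/\sqrt h$ or $X_{t_{k+1}}$. Let $f_n(\xi;x,z)$ be its density given $X_{t_k}=x$. Choose coordinates $\eta=\eta_n(\xi)\in\mathbb R^d$ with $\eta_n(\xi^0)=0$. Regard $g_n=\sqrt{f_n}$ as a function of $\eta$ on a convex neighbourhood $H_n$ of $0$. Put

$$M(x,z)=Ce^{-\kappa(x^2+z^2)}/\nu^0(x).$$

We require the following for large $n$ and some choice of $C,\kappa$.

- **(A)** For every $x$ and a.e. $z$, $g_n$ is bounded by $\sqrt M$ and is $\sqrt M$-Lipschitz on $H_n$.
- **(B)** For a.e. $(x,z)$, $g_n$ is $C^1$ on the intersection of $H_n$ with a ball about $0$ not depending on $n$. There is $\dot g(x,z)$ such that $\nabla g_n\to\dot g$ along every sequence of points of $H_n$ tending to $0$.
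- **(C)** On $\mathcal K$ we have $f_n\le e^{C(1+x^2+z^2)}$. For a.e. $(x,z)$, $f_n(\xi)\to f_*(\xi)$ uniformly on $\mathcal K$, where $f_*$ is a positive conditional density, continuous in $\xi$.

Define

$$\mathcal I=4\iint\dot g\dot g^\top\nu^0(x)\,dx\,dz,\qquad\mathcal K_0=\{\xi\in\mathcal K:f_*(\xi)=f_*(\xi^0)\text{ a.e.}\}.$$

Write $\Lambda_n(u)=\ell_n(\xi)-\ell_n(\xi^0)$ for $u=\sqrt n\,\eta_n(\xi)$.

**Proposition 4.** *Assume $nh\to\infty$ and (A)–(C).*

1. *Uniformly for bounded $u\in\sqrt nH_n$,*
$$\Lambda_n(u)=u^\top\Delta_n-\tfrac12u^\top\mathcal Iu+o_P(1),\qquad\Delta_n\Rightarrow\mathcal N(0,\mathcal I).\tag{2.9}$$
2. *$\operatorname{dist}(\hat\xi_n,\mathcal K_0)\to0$ in probability.*
3. *Suppose that $\mathcal I$ is invertible and that $\sqrt n(H_n\cap\eta_n(\mathcal K))$ eventually contains every ball. Suppose also that $\eta_n(\hat\xi_n)=o_P(1)$ and $\mathbb P(\eta_n(\hat\xi_n)\in H_n)\to1$. Then*
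$$\sqrt n\,\eta_n(\hat\xi_n)=\mathcal I^{-1}\Delta_n+o_P(1),\qquad2\{\ell_n(\hat\xi_n)-\ell_n(\xi^0)\}\Rightarrow\chi^2_d.\tag{2.10}$$

**Proof of Proposition 4.** (1) Fix $\varepsilon_n\to0$ with $\sqrt n\varepsilon_n\to\infty$, and restrict $\eta=u/\sqrt n$ to $H_n\cap\{|\eta|\le\varepsilon_n\}$. At $(X_{t_k},Z_k)$ define

$$V_k(\eta)=\frac{g_n(\eta)}{g_n(0)}-1,\qquad s_k=\frac{2\nabla g_n(0)}{g_n(0)},\qquad r_k(\eta)=V_k(\eta)-\tfrac12\eta^\top s_k .$$

Since $\int M(x_0,z)dz<\infty$, we have $|V_0|\le O_P(1)|u|/\sqrt n$. The term $k=0$ is therefore absorbed in the remainders below.

The array $M/f_n(\xi^0)$ is uniformly integrable, since $\iint\nu^0M\,1\{f_n(\xi^0)<M/L_n\}\to0$ by (C). By (A) it dominates $|s_k|^2/4$. Also by (A), we may differentiate $\int f_n\,dz=1$, which gives $\mathbb E_ks_k=0$. By (B) and dominated convergence, $\mathbb E_\nu s_0s_0^\top\to\mathcal I$. Proposition 3 now gives $\Delta_n:=n^{-1/2}\sum s_k\Rightarrow\mathcal N(0,\mathcal I)$.

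Let $L_k$ be the Lipschitz constant of $r_k$ on the restricted set. Conditions (A) and (B) give $\mathbb E_\nu L_0^2\to0$. So for some $\tau_n\to0$ the events

$$A_n=\Big\{\sum(L_k^2+\mathbb E_kL_k^2)\le n\tau_n^2\Big\}$$

have probability tending to one. As $|r_k|\le|\eta|L_k$, Proposition 3 shows that both $\sum V_k^2$ and $\sum\mathbb E_kV_k^2$ equal $\frac14u^\top\mathcal Iu+o_P(1)|u|^2$, uniformly in $u$.

Next consider $N_n(u)=\sum(r_k-\mathbb E_kr_k)$. Let $d_k$ be the summands of $N_n(u)-N_n(u')$. The inequality $e^{y-y^2/2}\le1+y+y^2/2$ gives, as in Bercu and Touati (2008),

$$\mathbb E\exp\Big(t\sum d_k-\frac{t^2}2\sum(d_k^2+\mathbb E_kd_k^2)\Big)\le1,\qquad t\in\mathbb R.$$

On $A_n$ the second sum is at most $C\tau_n^2|u-u'|^2$. Thus $1_{A_n}N_n$ has sub-Gaussian increments for the metric $C\tau_n|u-u'|$. Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) gives

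$$\mathbb E\Big[1_{A_n}\sup_{|u|\le R}|N_n(u)|\Big]\le C\tau_nR.$$

Summing over dyadic shells gives $\sup_u|N_n(u)|/(1+|u|^2)=o_P(1)$.

From $\mathbb E_k(1+V_k)^2=1$ we get $2\mathbb E_kr_k=-\mathbb E_kV_k^2$. Consequently,

$$2\sum V_k=u^\top\Delta_n-\tfrac14u^\top\mathcal Iu+o_P(1)(1+|u|^2).\tag{2.11}$$

For bounded $u$, (A) and Proposition 3(2) give $\max_k|V_k|=o_P(1)$ uniformly. Expanding $2\log(1+V_k)=2V_k-(1+o_P(1))V_k^2$ proves (2.9).

(2) Take $\xi^1\in\mathcal K\setminus\mathcal K_0$, a ball $B$ about it and $L>0$. Put

$$Y_k=\max\Big\{-L,\ \sup_{\xi\in B\cap\mathcal K}\log\frac{f_n(\xi)}{f_n(\xi^0)}(X_{t_k},Z_k)\Big\}.$$

By (C), $|Y|\le L+C(1+x^2+z^2)+\log(M/f_n(\xi^0))$. Hence $Y^2f_n(\xi^0)\le C_L(1+x^2+z^2)^2M$. It follows that $Y$ is uniformly integrable, $Y_0=O_P(1)$, and $\mathbb E_\nu Y_0$ converges to the corresponding expectation for $f_*$.

As $B$ shrinks and $L\to\infty$, that expectation decreases to minus the averaged Kullback–Leibler divergence between $f_*(\xi^0)$ and $f_*(\xi^1)$. This limit is negative. So, for a suitable $B$, $\sup_{B\cap\mathcal K}\ell_n<\ell_n(\xi^0)$ with probability tending to one. Finitely many such balls cover any compact subset of $\mathcal K\setminus\mathcal K_0$.

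(3) Choose $\varepsilon_n$ so that $|\eta_n(\hat\xi_n)|\le\varepsilon_n$ with probability tending to one. Put $\hat u=\sqrt n\eta_n(\hat\xi_n)$. Since $\Lambda_n(\hat u)\ge0$ and $\log(1+v)\le v$, (2.11) gives $\hat u=O_P(1)$. Now $\Lambda_n(\hat u)\ge\Lambda_n(\mathcal I^{-1}\Delta_n)$ with probability tending to one, and (2.9) gives (2.10). ∎

**Remark 1.** We call the MLE *efficient* when (2.9) and (2.10) hold. The exact discrete experiment is then LAN, and the MLE is regular and attains the bound of Hájek's convolution theorem (van der Vaart, 1998, Chapter 8).

## 3 The MLE based on sampling with bounded mesh

For a bounded mesh, only the following condition is needed.

**Hypothesis 1.** $nh\to\infty$.

Let $P_j$, $K_j$ and $R_j$ be the integrals of $\nu^0$, $x\nu^0$ and $x^2\nu^0$ over $I_j$. Define

$$I(t)=\iint\frac{\nabla_\xi p_t\,\nabla_\xi p_t^\top}{p_t}(x,y)\,\nu^0(x)\,dx\,dy.\tag{3.1}$$

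**Theorem 1.** *Assume Hypothesis 1 and $h\to h_*\in[0,\infty)$. Then the MLE is consistent and efficient, with the following limit laws.*

1. *If $h_*=0$, then for $j=1,\dots,m$,*
$$\sqrt{nh}\,(\hat a_j-a_j^0)\Rightarrow\mathcal N\left(0,\frac{\sigma_j^2}{P_jR_j-K_j^2}\begin{pmatrix}P_j&K_j\\K_j&R_j\end{pmatrix}\right),\qquad\sqrt n\,(\hat\sigma_j-\sigma_j^0)\Rightarrow\mathcal N\Big(0,\frac{\sigma_j^2}{2P_j}\Big).$$
*The convergence is joint, and the $2m$ limits are independent.*
2. *If $h_*>0$, then $I(h_*)$ is finite and positive definite, and*
$$\sqrt n\,(\hat\xi_n-\xi^0)\Rightarrow\mathcal N(0,I(h_*)^{-1}).$$

**Proof of Theorem 1.** Take $Z_k=(X_{t_{k+1}}-X_{t_k})/\sqrt h$. Then $f_n=\sqrt h\,p_h(x,y)$ with $y=x+\sqrt hz$. For a small $\delta>0$ put

$$\eta=\big(\sqrt h(a-a^0),\ \sigma-\sigma^0\big),\qquad H_n=\eta_n(\mathcal K)\cap\{|\eta|\le\delta\}.$$

By Hypothesis 1, $\sqrt nH_n$ eventually contains every ball.

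*Step 1: domination.* The difference $U(y)-U(x)$ and its $\xi$-derivatives are bounded by $C\sqrt h(1+x^2+z^2)$. By (2.2) and Proposition 2(1), $f_n$ and its first two $\eta$-derivatives are bounded by

$$\bar f=C(1+|x|+|z|)^Ce^{U(y)-U(x)-\kappa z^2}.$$

This gives the bound in (C).

It also gives $\bar f\le M$. If $h_*=0$, use the bound on $U(y)-U(x)$ and $\nu^0(x)\le Ce^{-\kappa x^2}$. If $h_*>0$, then $|\xi-\xi^0|\le C\delta$. For small $\delta$ we then have $\nu^0(x)e^{-U(x)}\le Ce^{-\kappa x^2}$, while $U(y)\le C$.

These bounds persist when $\sigma$ is moved by a small fixed amount. So (2.1) gives $|\nabla_\sigma f_n|^2\le CMf_n$.

The drift coordinates of $\eta$ range over intervals of length $O(\sqrt h)$, so they need a different argument. Let $\partial$ be the derivative in one component of $a$, and put $N=\int_0^h(\partial b/\sigma)(X_t)\,dW_t$. Moving this component by $\tau$ multiplies the law of the path by $\exp(\tau N-\tau^2\langle N\rangle/2)$. By Gronwall's inequality, $\sup_{t\le h}|X_t|$ has Gaussian tails. Hence $\langle N\rangle$ has a finite exponential moment, and we may differentiate twice at $\tau=0$:

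$$\partial p_h(x,y)\,dy=\mathbb E_x[N;X_h\in dy],\qquad\partial^2p_h(x,y)\,dy=\mathbb E_x[N^2-\langle N\rangle;X_h\in dy].$$

The conditional Cauchy–Schwarz inequality gives, for a.e. $y$,

$$\frac{(\partial p_h)^2}{p_h}(x,y)\le\partial^2p_h(x,y)+\int_0^h\!\!\int p_t(x,r)\frac{(\partial b(r))^2}{\sigma^2(r)}p_{h-t}(r,y)\,dr\,dt.$$

By Proposition 2(1) and Gaussian convolution, the right side is at most $C\sqrt h\,\bar f$, after decreasing $\kappa$. Thus $(h^{-1/2}\partial f_n)^2\le CMf_n$. By continuity this holds at every $y$ other than a threshold. Condition (A) follows.

*Step 2: the case $h_*=0$.* Let $x$ be interior to $I_j$. By Proposition 2(2), locally uniformly in $\xi$,

$$f_n\to\varphi_{\sigma_j}(z),\qquad h^{-1/2}\nabla_{a_i}f_n\to1\{i=j\}\,\frac z{\sigma_j^2}\binom{-x}1\varphi_{\sigma_j}(z).$$

The second $\sigma$-derivatives are bounded, so also $\nabla_\sigma f_n\to\nabla_\sigma\varphi_{\sigma_j}(z)$ locally uniformly. None of these limits depends on $a$. This proves (B) and (C).

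The matrix $\mathcal I$ is block diagonal, with the invertible blocks

$$\frac1{\sigma_j^2}\begin{pmatrix}R_j&-K_j\\-K_j&P_j\end{pmatrix}\qquad\text{and}\qquad\frac{2P_j}{\sigma_j^2}.$$

Moreover $\mathcal K_0=\{\xi\in\mathcal K:\sigma=\sigma^0\}$. Since $\hat a$ is bounded and $h\to0$, Proposition 4(2) gives $\eta_n(\hat\xi_n)=o_P(1)$. Proposition 4(3) proves the first assertion.

*Step 3: the case $h_*>0$.* Conditions (B) and (C) follow from the continuity in Proposition 2(1). Up to the scaling of the drift coordinates, $\mathcal I$ equals $I(h_*)$, which is finite by (A).

Suppose two parameters give the same $p_{h_*}$. This kernel is positive, so they have the same invariant density. Their generators are then self-adjoint on the same $L^2$ space and have the same exponential. Hence the generators, and therefore the coefficients, coincide. Thus $\mathcal K_0=\{\xi^0\}$.

Suppose next that the directional derivative $\partial_vp_{h_*}$ vanishes a.e. Differentiating $\nu(x)p_{h_*}(x,y)=\nu(y)p_{h_*}(y,x)$ shows that $\partial_v\log\nu$ is constant. So $\partial_v\log w+2\partial_vU$ is constant. Differentiation in $x$ inside each regime gives $\partial_vc=0$. Then $\partial_vU=0$ and $\partial_v\log w$ is constant. We have shown that

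$$\partial_v\log\nu\ \text{is constant}\quad\Longrightarrow\quad v=\tau\,(a,\sigma/2)\ \text{for some }\tau\in\mathbb R.\tag{3.2}$$

For such $v$, (2.5) gives $\partial_vp_{h_*}=\tau h_*\partial_tp_t|_{t=h_*}$. By (2.4), this vanishes only if $\tau=0$. Hence $I(h_*)$ is positive definite, and Proposition 4 applies. ∎

**Remark 2.** For equal volatilities, the drift covariance in part (1) is the one in Han and Zhang (2024, Theorem 4), now without any condition on $nh^2$. A change of estimator is unavoidable for part (2). Even for $m=1$, the least squares estimator of $\alpha$ at fixed $h$ converges to $(1-e^{-\alpha h})/h$.

## 4 The MLE based on sparse sampling

When $h\to\infty$, the observations are almost independent with density $\nu$. This density determines, and is determined by,

$$\gamma=\big(a/\sigma_1^2,\ \sigma_2/\sigma_1,\dots,\sigma_m/\sigma_1\big)\in\mathbb R^{3m-1}.$$

The remaining parameter is the time scale in (2.5). It can be seen only through the weak dependence between successive observations.

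**Hypothesis 2.** $ne^{-2\lambda h}\to\infty$.

Let $J=\int\nabla_\gamma\log\nu\,(\nabla_\gamma\log\nu)^\top\nu\,dx$. By (3.2), $J$ is positive definite.

**Theorem 2.** *Assume Hypothesis 2 and $h\to\infty$. Then the MLE is consistent and efficient, and the following hold jointly, with independent limits.*

1. *$\sqrt n\,(\hat\gamma_n-\gamma^0)\Rightarrow\mathcal N(0,J^{-1})$.*
2. *With $N$ a scalar standard normal variable,*
$$\sqrt n\,\lambda h\,e^{-\lambda h}\,\big(\hat a-a^0,\ \hat\sigma-\sigma^0\big)\Rightarrow\big(a^0,\ \sigma^0/2\big)\,N.\tag{4.1}$$

**Proof of Theorem 2.** By (2.5), $\lambda_1(\xi)$ is $\sigma_1^2$ times a smooth positive function of $\gamma$. So $(\gamma,\lambda_1)$ are smooth coordinates. Let $\bar\xi(\gamma)$ be the parameter with coordinates $(\gamma,1)$. Then

$$p_h^\xi=p_t^{\bar\xi(\gamma)},\qquad t=\lambda_1(\xi)h.$$

Take $Z_k=X_{t_{k+1}}$, so that $z=y$, and put

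$$\rho=e^{-t},\qquad\rho_n=e^{-\lambda h},\qquad\eta=(\gamma-\gamma^0,\ \rho-\rho_n).$$

Let $H_n$ be given by $|\gamma-\gamma^0|\le\delta$ and $0<\rho\le e^{-3}$. In Steps 1 and 2, kernels and eigenpairs refer to $\bar\xi(\gamma)$. These two steps do not use Hypothesis 2.

*Step 1: derivatives in $\gamma$.* Move the contour in (2.8) to the boundary of $\{\operatorname{Re}\zeta\le-1/2,\ |\arg\zeta|\ge2\pi/3\}$. The only pole crossed is $\zeta=0$, with residue $u_0(x)u_0(y)$.

On the part of the new contour with $|\zeta|\le\mu_0^2$, the operator $\mathfrak a_\zeta:\mathcal V\to\mathcal V^*$ is invertible and smooth in $\gamma$. So $G$ and its $\gamma$-derivatives are bounded there, uniformly in $(x,y)$. On the rest, (2.7) applies. Therefore

$$\big|\partial_\gamma^i\{q_t(x,y)-u_0(x)u_0(y)\}\big|\le C(1+|x|)^Ce^{-t/2},\qquad t\ge1,\ i\le2.\tag{4.2}$$

Since $\lambda_1$ is bounded below on $\mathcal K$, (4.2) proves (C) with $f_*(\xi;x,y)=\nu(y)$. It also shows that $\nabla_\gamma p_t(x,y)\to\nabla_\gamma\nu(y)$ as $t\to\infty$, locally uniformly in $\gamma$. Finally, for small $\delta$ and $|\gamma-\gamma^0|\le2\delta$,

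$$|\partial_\gamma^ip_t(x,y)|\le C(1+|x|+|y|)^Ce^{U(y)-U(x)}\le M(x,y),\qquad i\le2.$$

By (2.1), $|\nabla_\gamma\sqrt{p_t}|^2\le CM$ on $H_n$.

*Step 2: the derivative in $\rho$.* The second derivative in $\rho$ may be unbounded near zero, so we apply (2.1) in the variable $t$. Put

$$F(t)=\frac{p_t(x,y)}{\nu(y)}=\frac{q_t(x,y)}{u_0(x)u_0(y)}.$$

For $\lambda_l\ge1$ and $t\ge2$ we have $\lambda_l^2e^{-\lambda_lt}\le Ce^{-t}e^{-\lambda_l}$. By (2.4) and the Cauchy–Schwarz inequality,

$$|F-1|,\ |F'|,\ |F''|\le e^{-t}B,\qquad B=C\,\frac{\sqrt{q_1(x,x)q_1(y,y)}}{u_0(x)u_0(y)}.$$

Let $t\ge3$. If $e^{-t}B\le1/2$, then $F\ge1/2$ and $F'^2/F\le2e^{-2t}B^2$. Otherwise $F(t)\le3e^{-t}B$, and $|F''|\le3e^{-t}B$ on $[t-1,t+1]$. In that case (2.1) gives

$$F'^2/F\le12e^{-t}B\le24e^{-2t}B^2 .$$

Since $\partial_\rho=-e^t\partial_t$, Proposition 2(3) yields in both cases

$$(\partial_\rho\sqrt{p_t})^2\le6\nu(y)B^2\le Ce^{-2U(x)-\kappa(x^2+y^2)}.\tag{4.3}$$

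The function $U$ differs from its true value by at most $C\delta(1+x^2)$. For small $\delta$, the right side of (4.3) is therefore bounded by a function of the form $M$. This proves (A).

Put $e_l=u_l/u_0$. As $(\gamma,\rho)\to(\gamma^0,0)$,

$$\partial_\rho p_t(x,y)=\nu(y)\sum_{l\ge1}\lambda_l\rho^{\lambda_l-1}e_l(x)e_l(y)\longrightarrow\nu^0(y)e_1(x)e_1(y).$$

Here the terms with $l\ge2$ vanish in the limit, by the same Cauchy–Schwarz bound and because $\lambda_2$ stays away from $1$. This proves (B), with limiting score

$$\big(\nabla_\gamma\log\nu(y),\ e_1(x)e_1(y)\big).$$

Since $\int e_1\nu=0$ and $\int e_1^2\nu=1$, we get $\mathcal I=\operatorname{diag}(J,1)$.

*Step 3: conclusion.* We have $\mathcal K_0=\{\xi\in\mathcal K:\gamma=\gamma^0\}$, and $\rho\to0$ uniformly on $\mathcal K$. Hence $\eta_n(\hat\xi_n)=o_P(1)$, and it lies in $H_n$ with probability tending to one.

By Hypothesis 2, $\sqrt n\rho_n\to\infty$. Uniformly for bounded $u=(u_\gamma,u_\rho)$, the parameter with $\eta=u/\sqrt n$ thus satisfies

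$$\lambda_1(\xi)-\lambda=-\frac1h\log\Big(1+\frac{u_\rho}{\sqrt n\rho_n}\Big)=-\frac{u_\rho+o(1)}{\sqrt n\,h\rho_n}.\tag{4.4}$$

So this parameter eventually lies in $\mathcal K$. Proposition 4(3) gives $\sqrt n\eta_n(\hat\xi_n)\Rightarrow\mathcal N(0,\operatorname{diag}(J^{-1},1))$, which proves (1).

Finally, $(a,\sigma)=(\lambda_1\bar a(\gamma),\sqrt{\lambda_1}\,\bar\sigma(\gamma))$, where $\bar\xi=(\bar a,\bar\sigma)$. The error in $\hat\gamma_n$ is negligible at the rate in (4.1), because $h\rho_n\to0$. Equation (4.4) and the delta method give (2). ∎

## 5 The MLE based on an arbitrary mesh

We now combine the two cases and show that neither hypothesis can be weakened.

**Theorem 3.** *Let $(h_n)$ be any sequence of positive numbers.*

1. *Under Hypotheses 1 and 2, $\hat\xi_n\to\xi^0$ in probability and*
$$2\{\ell_n(\hat\xi_n)-\ell_n(\xi^0)\}\Rightarrow\chi^2_{3m}.$$
*Along every subsequence on which $h_n$ converges in $[0,\infty]$, the MLE is efficient and has the normal limit given in Theorem 1 or 2.*
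2. *If either hypothesis fails, every neighbourhood of $\xi^0$ contains a point $\xi^1$ such that no estimator of $\alpha_1$ is consistent at both $\xi^0$ and $\xi^1$.*

**Proof of Theorem 3.** (1) The preceding proofs apply along subsequences, and every subsequence has a further one on which $h_n$ converges in $[0,\infty]$. The claim follows from Theorems 1 and 2 and (2.10).

(2) Suppose $nh\le T$ along a subsequence. Obtain $\xi^1$ by changing $\alpha_1$ slightly. By Girsanov's theorem, the two laws of $(X_t)_{t\le T}$ are equivalent. A sequence of functions of this path cannot converge in probability to different constants under them.

Suppose instead that $\sqrt ne^{-\lambda h}$ is bounded along a subsequence. Then $h\to\infty$ along it. Take $\xi^1=(\tau a^0,\sqrt\tau\sigma^0)$ with $\tau>1$ close to one. In the coordinates of Section 4,

$$\sqrt n\,\eta_n(\xi^1)=\big(0,\ \sqrt n(\rho_n^\tau-\rho_n)\big),$$

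which is bounded. Steps 1 and 2 there, together with (2.9), show that $\ell_n(\xi^1)-\ell_n(\xi^0)$ is tight under $\xi^0$. Hence events whose probability tends to zero under $\xi^1$ do so under $\xi^0$ as well. An estimator consistent at $\xi^1$ therefore converges under $\xi^0$, along the subsequence, to $\tau\alpha_1^0\ne\alpha_1^0$. ∎

**Remark 3.** Part (1) gives likelihood-ratio confidence regions that do not require choosing a sampling regime.

**Remark 4.** The model with one unknown common volatility is a linear subspace in both coordinate systems, and it is preserved by (2.5). Theorems 1–3 therefore hold for it, with the restricted information matrices and $2m+1$ degrees of freedom.

If the volatilities are known, Hypothesis 1 alone suffices. For bounded mesh, restrict Section 3 to the drift coordinates. For $h\to\infty$, take $\eta=a-a^0$. Since $|\nabla_a\rho|\le Che^{-\kappa h}\to0$, Section 4 and the chain rule give (A)–(C). Here $\mathcal K_0=\{a^0\}$, and $\mathcal I=\operatorname{Var}_\nu(\nabla_a\log\nu)$ is invertible by (3.2). In particular, the fixed-mesh problem of Hu and Xi (2022) has an efficient solution for any number of regimes.

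## 6 Parameter estimation for unknown thresholds

In this section the volatility $\sigma$ is common to all regimes, and the parameter is $\xi=(a,\sigma,\theta)$ with $\theta=(\theta_1,\dots,\theta_{m-1})$. The MLE maximizes $\ell_n$ over a compact convex set $\mathcal K$ of such parameters, with $\xi^0$ in its interior. We put $\gamma=(a/\sigma^2,\theta)$ and define $I(t)$ and $J$ as before.

**Theorem 4.** *Suppose that the true drift jumps at each of the $m-1$ thresholds. Assume Hypothesis 2 and $h\to h_*\in(0,\infty]$. Then the joint MLE is consistent and efficient, with the following limit laws.*

1. *If $h_*<\infty$, then $I(h_*)$ is positive definite and $\sqrt n(\hat\xi_n-\xi^0)\Rightarrow\mathcal N(0,I(h_*)^{-1})$.*
2. *If $h_*=\infty$, then $J$ is positive definite, $\sqrt n(\hat\gamma_n-\gamma^0)\Rightarrow\mathcal N(0,J^{-1})$, and (4.1) holds.*

**Proof of Theorem 4.** Take $Z_k=X_{t_{k+1}}$. If $h_*<\infty$, let $\eta=\xi-\xi^0$ range over a small ball. Otherwise use the coordinates of Section 4.

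*Step 1: fixing the break points.* Choose $\chi_l\in C_c^\infty$ with disjoint supports and $\chi_l=1$ near $\theta_l^0$. For $\theta$ near $\theta^0$, the map

$$\Psi(x)=x+\sum_l(\theta_l-\theta_l^0)\chi_l(x)$$

is a diffeomorphism. The process $X^\sharp=\Psi^{-1}(X)$ has coefficients

$$w^\sharp=w\,\Psi'^2,\qquad c^\sharp=(c\circ\Psi)\Psi'-\frac{\Psi''}{2\Psi'}.$$

These are smooth in $(x,\xi)$ on each of the fixed true regimes, up to its endpoints. The function $w^\sharp$ is bounded above and below. Outside a compact set they agree with $w$ and $c$.

Only these properties were used for (2.2)–(2.4), Proposition 2(1) with $i$ replaced by $0$, Proposition 2(3), (4.2) and (4.3). So these statements hold for $X^\sharp$. In particular, $\lambda_1$ is smooth in $\xi$.

In each coordinate other than $\rho$, the density $p^\sharp$ and its first two derivatives are bounded by

$$C(1+|x|+|y|)^Ce^{U^\sharp(y)-U^\sharp(x)}\le M(x,y).$$

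Using (2.1) in these coordinates and (4.3) for $\rho$, we see that $\sqrt{p^\sharp}$ satisfies (A). It satisfies (B) by continuity when $h_*<\infty$, and as in Section 4 otherwise.

*Step 2: returning to $X$.* We have

$$p(x,y)=p^\sharp(\Psi^{-1}x,\Psi^{-1}y)\,(\Psi^{-1})'(y).\tag{6.1}$$

Since $\Psi$ is the identity outside a compact set, it remains to control spatial derivatives when the differentiated variable lies in that set. We omit $\sharp$ in this paragraph. For $t\ge t_0>0$, both $q_t$ and $\partial_tq_t$ are bounded, by (2.4) and the bound on $q_{t_0/2}(x,x)$. The function $F=e^{-U}q_t(\cdot,y)$ satisfies the backward equation

$$(e^{2U}F')'=we^U\partial_tq_t(\cdot,y).$$

In the scale variable $\int e^{-2U}dx$, it therefore has a locally bounded second derivative, uniformly in $y$ and $t\ge t_0$. By (2.1), $|\partial_xq_t|^2\le Cq_t$ for $x$ in a compact set. The symmetric statement holds in $y$. Away from the break points, the second derivative bound also shows that continuity and locally uniform convergence of $q_t$ pass to its first spatial derivatives.

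The function $w^\sharp$ is smooth in space because the volatility is common. So the chain rule in (6.1) gives (A) for $\sqrt p$, and gives (B) whenever $x$ and $y$ are not true thresholds. The same construction near each point of $\mathcal K$, with a finite cover, gives (C).

*Step 3: identification.* The true drift has $m-1$ jumps, so any parameter with the same function $c$ has the same thresholds. As before, $\mathcal K_0=\{\xi^0\}$ if $h_*<\infty$, and $\mathcal K_0=\{\xi\in\mathcal K:\gamma=\gamma^0\}$ otherwise.

Differentiating the continuity relation of $\log\nu$ at $\theta_l$ shows that $\partial_v\log\nu$ jumps there by $-2[c]_l\,v_{\theta_l}$. Since $[c]_l\ne0$, a constant $\partial_v\log\nu$ forces $v_\theta=0$. Then (3.2) applies, and $I(h_*)$ and $J$ are positive definite by the earlier arguments. Proposition 4 and (4.4) complete the proof. ∎

## 7 Discussion

For equally spaced data and known thresholds, Theorem 3 determines exactly when the parameters of (1.1) can be estimated, and the MLE is efficient throughout that range. A mesh that is too fine leaves a bounded observation window. A mesh that is too coarse hides the time scale, and the boundary is $\log n-2\lambda h\to\infty$.

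Our consistency statements are in probability; we do not prove almost sure convergence. The number of regimes is known, and the likelihood is maximized over a compact set. Theorem 4 does not cover a vanishing mesh, volatility jumps, or thresholds at which the drift is continuous. The MLE must be computed numerically, for example from (2.4), and we have not studied its finite-sample behaviour.
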